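# Bayes-optimal learning in the hidden manifold model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the hidden manifold model, the inputs are a non-linear image of Gaussian latent vectors, and the labels depend on those latent vectors. We determine the smallest generalisation error that any learner can reach when the feature matrix is unknown and the sample size, input dimension and latent dimension grow proportionally. The feature matrix and the teacher are Gaussian. The activation and the label rule are monotone, of at most linear growth, and each is either finite-valued or preceded by Gaussian noise. Any positive fraction of the samples may be labelled.

The optimal error is given by two scalar equations, and a polynomial-time algorithm attains it to any fixed accuracy. It coincides with the optimal error of a linear Gaussian model whose signal-to-noise ratio is determined self-consistently. For noiseless finite-valued activations, this ratio strictly exceeds that of the usual Gaussian equivalence. For sign inputs and labels, at a fixed number of samples per input dimension, the optimal error is $O(\gamma)$ as the ratio $\gamma$ of latent to input dimension tends to zero. In the usual Gaussian equivalent model it is at least of order $\sqrt\gamma$.

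## 1 Introduction

The hidden manifold model [2] was introduced to study how low-dimensional structure in data affects learning. Gerace, Loureiro, Krzakala, Mézard and Zdeborová [1] computed the learning curves of generalised linear methods in this model. Their calculation rests on a Gaussian equivalence: the activation $\sigma(u)$ may be replaced by $\kappa_0+\kappa_1u+\kappa_\star z$, with independent Gaussian noise $z$. Here $\kappa_0=\mathbb E\sigma(u)$, $\kappa_1=\mathbb Eu\sigma(u)$ and $\kappa_\star^2=\operatorname{Var}\sigma(u)-\kappa_1^2$ for $u\sim\mathcal N(0,1)$. They observed that the error saturates as the number of samples grows, and asked whether networks with hidden variables could do better.

Behind this question lies a more basic one: how well can anything do? The term $\kappa_\star z$ stands for a function of the latent vector, which a learner who discovers the manifold can exploit. Discovering the manifold is a non-linear matrix inference problem of extensive rank, and the remaining uncertainty must then be carried through to the labels. We solve both parts of this problem.

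### 1.1 The model

Let $C\in\mathbb R^{n\times d}$, $F\in\mathbb R^{d\times p}$ and $\theta\in\mathbb R^d$ have independent standard Gaussian entries. The rows of $C$ are the latent vectors. Put
$$S=\frac{CF}{\sqrt d},\quad X=\sigma(S+\sqrt\Delta\,\Xi),\qquad s=\frac{C\theta}{\sqrt d},\quad y=f^0(s+\sqrt{\Delta_0}\,\xi),$$
where $\Xi,\xi$ are independent standard Gaussian noises and the functions act entrywise. We take $n,p,d\to\infty$ with $n/p\to\alpha$ and $d/p\to\gamma$, both in $(0,\infty)$.

The first sample is the test sample. The dataset $\mathcal D$ consists of $X$ and of the labels $y_2,\dots,y_n$, each revealed independently with probability $\rho\in(0,1]$. Supervised learning is the case $\rho=1$. The learner knows the model, but not $C$, $F$ or $\theta$, and must predict $y_1$.

We call a channel $(\sigma,\Delta)$ **regular** if $\sigma$ is non-decreasing, non-constant and of at most linear growth, and either $\Delta>0$ or $\sigma$ takes finitely many values. This includes the noiseless sign used in the main classification experiments of [1]. It also includes erf, ReLU and the identity with any $\Delta>0$, but not their noiseless versions.

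### 1.2 Contributions and related work

For regular channels we prove the following.

- We give an exact formula for the optimal generalisation error, supervised or semi-supervised, and an efficient algorithm attaining it (Theorem 1).
- Given the inputs, noisy labels follow a Gaussian process model up to $o(n)$ in relative entropy. We identify its kernel and the kernel's spectrum (Theorem 2).
- A Gaussian equivalence holds for the optimal learner, with a new constant (Corollaries 4 and 5).

The link between inputs and labels is a dimension-free inequality valid for every prior on bounded covariance matrices (Theorem 3). We do not analyse networks trained by gradient descent.

The formula of [1] and its Gaussian equivalence have been proved, under regularity assumptions, in [3,4,5]. Those results concern empirical risk minimisers. Optimal errors are known when the latent vectors are observed [6]. A Bayesian Gaussian equivalence with the usual constants is studied in [7,8], where the inputs are Gaussian and the non-linearity lies in the teacher.

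One step of our proof estimates $S$ from $X$, a problem discussed in [9]. The solution for Gaussian noise is in [10], and the related covariance shrinkage formula is due to Ledoit and Péché [11]. For non-Gaussian noise, [12] proposed alternating entrywise and spectral denoisers, following orthogonal message passing [14], and [13] studies this proposal for symmetric matrices and general channels. We claim no novelty for that algorithm, but prove all we need about it. Estimating $S$ does not by itself settle learning, because the labels are governed by the conditional law of a new column, seen through a different channel.

We also borrow graph matrices and their trace bound from [15], their use for iterative algorithms from [16], the area argument from [17], and conditioning on a few extra observations from [18]. The rotation in the proof of Theorem 3 is inspired by the Kac–Bernstein characterisation of the Gaussian law.

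## 2 Main analytical results

### 2.1 The optimal generalisation error

The formula involves one function of each channel and one spectral function.

**Channels.** For $v\in(0,1]$, let
$$\omega\sim\mathcal N(0,1-v),\qquad u\mid\omega\sim\mathcal N(\omega,v),\tag{2.1}$$
and let $x$ be the output of a channel with input $u$. Write $Q_v(\cdot\mid\omega)$ for the law of $x$ given $\omega$, and set
$$J(v)=1-v^{-1}\,\mathbb E\operatorname{Var}(u\mid\omega,x).$$
We write $J_\sigma$ and $J_{f^0}$ for the input and label channels.

**Spectrum.** Let $K=CC^\top/d$, and let $\mu_{\rm MP}$ be its limiting Marchenko–Pastur law. For $b>0$ let $Y=\sqrt b\,S+Z$, with $Z$ standard Gaussian, and let $\mu_b$ be the limiting eigenvalue law of $M=YY^\top/p$. By [20], the limiting Stieltjes transform $g_b$ of $Y^\top Y/p$ is the solution in the upper half-plane of
$$z=-\frac1{g_b(z)}+\alpha\int\frac{1+bk}{1+(1+bk)g_b(z)}\,d\mu_{\rm MP}(k).$$
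Define $k_b$, $\mu_b$-almost everywhere, by
$$1+bk_b(\lambda)=\frac1{\lambda|g_b(\lambda+i0)|^2}\quad(\lambda>0),\qquad 1+bk_b(0)=\frac1{(\alpha-1)g_b(0)}\quad(\text{if }\alpha>1).\tag{2.2}$$
Let $\nu_b$ be the image of $\mu_b$ under $k_b$, and put
$$m_b(\tau)=\int\frac{k}{1+\tau k}\,d\nu_b(k),\qquad V_b(\tau)=\Big(\frac1{m_b(\tau)}-\tau\Big)^{-1}.$$

**Theorem 1.** *Suppose both channels are regular. The equations*
$$b\,m_b(b)=J_\sigma\big(V_b(b)\big),\qquad \tau\,m_b(\tau)=\rho\,J_{f^0}\big(V_b(\tau)\big)\tag{2.3}$$
*have a unique positive solution $(b^\star,\tau^\star)$. Set $V^\star=V_{b^\star}(\tau^\star)$.*

*(a) The minimum of $\mathbb E(\hat y-y_1)^2$ over all predictors $\hat y(\mathcal D)$ converges to $\mathbb E\operatorname{Var}(x\mid\omega)$, computed from (2.1) with $v=V^\star$ and the label channel.*

*(b) If $f^0=\operatorname{sign}$, the minimum misclassification probability converges to*
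$$\epsilon_{\rm Bayes}=\frac1\pi\arccos\sqrt{\frac{1-V^\star}{1+\Delta_0}}.$$

*(c) For every $\delta>0$, a randomised algorithm asymptotically attains these errors within $\delta$. It uses a number of singular value decompositions, matrix products and entrywise maps that does not grow with the dimensions.*

### 2.2 The optimal kernel

**Theorem 2.** *Suppose the input channel is regular, and let $\bar K=\mathbb E[K\mid X]$.*

*(a) The eigenvalue law of $\bar K$ converges in probability to $\nu_{b^\star}$. For every $\delta>0$, an algorithm of the above kind computes $\hat K$ with $\limsup n^{-1}\mathbb E\|\hat K-\bar K\|_F^2\le\delta$.*

*(b) Let $\Delta_0>0$ and let $f^0$ be any measurable function. Let $P_{\rm GP}$ be the law of the labels when $s$ is drawn from $\mathcal N(0,\bar K)$. Then $\mathbb E\,\mathrm{KL}(P_{y\mid X}\,\|\,P_{\rm GP})=o(n)$.*

Given $X$, the vector $s$ is a complicated mixture of Gaussians. The next result is what makes this mixture behave like a single Gaussian. It assumes no symmetry of the prior.

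**Theorem 3.** *Let $K$ be any random $n\times n$ matrix with $0\preceq K\preceq\Lambda I$, and let $\mathcal B$ be any random variable. Given both, let $s^0,s^1,\dots$ be independent $\mathcal N(0,K)$ vectors, observed as $r^l=\sqrt\tau s^l+z^l$ with independent standard Gaussian noise. Put $K_j=\mathbb E[K\mid\mathcal B,r^1,\dots,r^j]$ and*
$$e(\tau)=\tfrac1n\mathbb E\big|s^0-\mathbb E[s^0\mid\mathcal B,r^0]\big|^2,\qquad \ell_j(\tau)=\tfrac1n\mathbb E\operatorname{tr}K_j(I+\tau K_j)^{-1}.$$
*Then for all $T>0$ and $j\ge1$,*
$$\int_0^T\big(\sqrt{\ell_{2j}}-\sqrt e\big)_+^2\,d\tau\le\frac{\Lambda T(96+2\Lambda T)}{j}.$$

Thus a linear filter built from a bounded number of extra samples nearly matches the best non-linear denoiser.

**Sketch of the proof.** An iteration turns $X$ into $S$ plus noise that is spectrally indistinguishable from Gaussian noise of variance close to $1/b^\star$ (Appendix C). A monotonicity property of singular values (Appendix B) makes its fixed point unique, and an area argument then shows that it is optimal (Appendix D). If the kernel computed from its output differed from $\bar K$, one could denoise an additional column better than this optimum. This identifies $\bar K$, and Theorem 3 gives the optimal error for $s$ in Gaussian noise. A second use of the iteration and the area argument handles the label channel (Appendix E).

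## 3 Applications of the formula

### 3.1 Gaussian equivalence for the optimal learner

**Corollary 4.** *Under the assumptions of Theorem 1, the limiting optimal errors are unchanged if $X$ is replaced by $\sqrt{b^\star}S+Z$. The constant $b^\star$ does not depend on the label channel or on $\rho$. If $\Delta=0$, then $b^\star>\kappa_1^2/\kappa_\star^2$.*

*Proof.* The identity channel with noise variance $1/b^\star$ has $J(v)=b^\star v/(1+b^\star v)$. Since $b\,m_b(b)=bV_b(b)/(1+bV_b(b))$, its solution of (2.3) is again $b^\star$.

For the inequality, put $a=1/v$, $\Gamma=\operatorname{Var}(u\mid\omega,x)$ and $\beta(a)=1/\mathbb E\Gamma-a$. The first equation of (2.3) says $b^\star=\beta(1/V_{b^\star}(b^\star))$, and $V_{b^\star}(b^\star)<1$ by Proposition B. By (A.1), $\beta'=\operatorname{Var}(\Gamma)/(\mathbb E\Gamma)^2$. This is positive for $a>1$: we have $\mathbb E\Gamma<v$, whereas $\Gamma\to v$ when $x$ is the top value of $\sigma$ and $\omega\to\infty$. Finally, the best affine estimate of $u$ from $\sigma(u)$ has error $\kappa_\star^2/(\kappa_1^2+\kappa_\star^2)$, so $\beta(1)\ge\kappa_1^2/\kappa_\star^2$. ∎

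### 3.2 The gain from learning the manifold

**Corollary 5.** *For $\sigma=f^0=\operatorname{sign}$ and $\Delta=\Delta_0=0$,*
$$\epsilon_{\rm Bayes}\le\frac\pi4\Big(\gamma+\frac\gamma\alpha\Big).$$
*In the Gaussian equivalent model $X=\kappa_1S+\kappa_\star Z$ of [1], every learner, even one given $F$ and $\theta$, has limiting error at least $\pi^{-1}\arctan\sqrt{(\pi/2-1)\gamma}$.*

*Here the first bound is for supervised learning, $\rho=1$.*

*Proof.* The two channels coincide, so $\tau^\star=b^\star$. Let $\phi,\Phi$ be the standard Gaussian density and distribution function. For $w\sim\mathcal N(0,(1-v)/v)$, the bound $4\Phi(w)\Phi(-w)\le e^{-w^2/2}$ gives
$$J(v)=\mathbb E\frac{\phi(w)^2}{\Phi(w)\Phi(-w)}\ge\frac2\pi\sqrt v.$$
Independence of $C$ and $F$, followed by Jensen's inequality, gives
$$I(S;Y)\le I(C;Y\mid F)+I(F;Y\mid C)\le\tfrac{nd}2\log(1+\tfrac{bp}d)+\tfrac{pd}2\log(1+\tfrac{bn}d).$$
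By Proposition B, $I(S;Y)/(np)\to\frac12\int_0^bm_t(t)\,dt$, and $t\,m_t(t)$ is non-decreasing. Letting $b\to\infty$ shows $t\,m_t(t)\le\gamma+\gamma/\alpha$ for all $t$. Hence
$$\epsilon_{\rm Bayes}=\pi^{-1}\arcsin\sqrt{V^\star}\le\tfrac12\sqrt{V^\star}\le\tfrac\pi4J(V^\star)\le\tfrac\pi4(\gamma+\gamma/\alpha).$$

In the Gaussian equivalent model, the posterior variance of $s_1$ given $(\mathcal D,F,\theta)$ is $d^{-1}\theta^\top(I+bFF^\top/d)^{-1}\theta$, with $b=2/(\pi-2)$. By Jensen's inequality its limit is at least $(1+b/\gamma)^{-1}$, which gives the second bound. ∎

## Appendix A. Definitions and scalar equations

We write $\operatorname{mmse}(s\mid\cdot)=\mathbb E|s-\mathbb E[s\mid\cdot]|^2$. For $Y_t=\sqrt t\,s+z$, also conditionally on information independent of $z$, we use the identities [19]
$$\partial_tI(s;Y_t)=\tfrac12\operatorname{mmse}(s\mid Y_t),\quad \partial_t\operatorname{mmse}(s\mid Y_t)=-\mathbb E\|\operatorname{Cov}(s\mid Y_t)\|_F^2,\quad \nabla\mathbb E[s\mid Y_t]=\sqrt t\operatorname{Cov}(s\mid Y_t).\tag{A.1}$$
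We also use three standard facts. Normalised Gaussian matrices have operator norms with bounded moments. Normalised traces of polynomials in them converge to constants. A Lipschitz scalar function, applied spectrally to symmetric matrices, is Lipschitz in Frobenius norm.

In the setting of (2.1), let $\iota(v)=I(u;x\mid\omega)$.

**Lemma A1.** *For a regular channel, $J$ is continuously differentiable and strictly increasing, $0<J<1$, $\iota'=J/(2v)$, and $\iota(0+)=J(0+)=0$.*

*Proof.* Observing $\omega$ amounts to a Gaussian channel of signal-to-noise ratio $a-1$, where $a=1/v$. The level sets of $\sigma$ are intervals, so the likelihood of $x$ is log-concave in $u$. By the Brascamp–Lieb inequality, $\Gamma=\operatorname{Var}(u\mid\omega,x)$ lies in $(0,v]$. Also $J>0$, since $\sigma$ is monotone and non-constant.

By (A.1), $\partial_a(a\mathbb E\Gamma)=\mathbb E\,\Gamma(1-a\Gamma)>0$ and $\partial_a\iota=(\mathbb E\Gamma-v)/2$. If $\Delta>0$, then $\iota\le\frac12\log(1+v/\Delta)$. Otherwise $\iota=H(x\mid\omega)$. In both cases $\iota(0+)=0$, and integrability of $J/v$ forces $J(0+)=0$. ∎

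Call $\mathfrak m:(0,\infty)\to(0,1)$ **admissible** if $b\,\mathfrak m(b)$ and $1/\mathfrak m(b)-b$ are non-decreasing and the latter exceeds $1$. Such a function is locally Lipschitz. Write $V(b)=(1/\mathfrak m(b)-b)^{-1}$.

**Lemma A2.** *Let $\mathfrak m$ be admissible, $\rho\in(0,1]$ and $t\ge0$. With $1/v=1/V(b)+t$, the function*
$$G(b)=(b-t)\mathfrak m(b)-\rho J(v)$$
*is strictly increasing on $(t,\infty)$ and has a zero $b(\rho,t)$. This zero and the corresponding $v(\rho,t)$ are continuous in $(\rho,t)$ and under pointwise convergence of $\mathfrak m$. For $t>0$,*
$$\Psi(t):=\int_0^1\iota(v(\rho,t))\,d\rho=\frac12\int_t^\infty\big[\mathfrak m(t')-\mathfrak m(b(1,t'))\big]dt'.\tag{A.2}$$

*Proof.* The first term of $G$ is $(1-t/b)\,b\,\mathfrak m(b)$, which is non-decreasing, and $v$ is non-increasing. The first term also equals $(b-t)v/(1+(b-t)v)$, so it and $v$ cannot both be constant on an interval. Hence $G$ is strictly increasing.

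It is negative near $t$. As $b\to\infty$, either $v\to0$ or the first term tends to $1$, so $G$ is eventually positive. Existence and continuity follow. For $t>0$ we have $G'\ge t\,\mathfrak m(b)/b$, so the solution is locally Lipschitz in $(\rho,t)$, with $b(0,t)=t$.

The solution is a critical point in $(b,v)$ of
$$\rho\,\iota(v)+\tfrac12\int_t^b\mathfrak m-\tfrac12\log\big(1+(b-t)v\big).$$
The critical value vanishes at $\rho=0$. Its derivative in $\rho$ is $\iota(v)$, and its derivative in $t$ is $(\mathfrak m(b)-\mathfrak m(t))/2$. Since $\Psi(t)\le\iota(1/(1+t))\to0$ as $t\to\infty$, (A.2) follows. ∎

## Appendix B. The linear Gaussian model

Put $n_-=\min(n,p)$, $n_+=\max(n,p)$ and $c=\lim n_-/n_+$. Write the singular value decomposition as $Y=\sqrt{n_+}\sum_kx_ku_kv_k^\top$. For odd $f$, let $f[Y]=\sqrt{n_+}\sum_kf(x_k)u_kv_k^\top$.

**Proposition B.**

1. *The limit $m(b)=\lim(np)^{-1}\operatorname{mmse}(S\mid Y)$ exists. It is approached by estimators $f[Y]$ with $f$ an odd polynomial, or an odd Lipschitz function.*
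2. *For continuous bounded $\chi$, $n^{-1}\operatorname{tr}K\chi(M)\to\int\chi k_b\,d\mu_b$, and $0\le k_b\le(1+\sqrt{\alpha/\gamma})^2$.*
3. *We have $m(b)=m_b(b)$, and the functions $m$ and $m_b$ are admissible.*
4. *Both $m(b)$ and $\nu_b$ are continuous in $(\alpha,b)$.*

*Proof.* **Singular values spread apart.** The posterior mean is the gradient of
$$Y\mapsto b^{-1/2}\log\mathbb E_S\exp\big(\sqrt b\operatorname{tr}Y^\top S-b\|S\|_F^2/2\big).$$
This function is convex and invariant under left and right orthogonal transformations. Hence $\mathbb E[S\mid Y]=\sqrt{n_+}\sum_k\eta_ku_kv_k^\top$, where the $\eta_k$ are non-negative and ordered like the $x_k$.

First-order perturbation gives $d\,\mathbb Ex_k/d\sqrt b=\mathbb E\eta_k$. Let $q_b$ be the quantile function of the limiting law of the $x_k$. It follows that $q_{b'}-q_b$ is non-negative and non-decreasing whenever $b'>b\ge0$.

At $b=0$ the law has a bounded density, supported above $1-\sqrt c$. The same therefore holds for every $b$. Let $h$ be the symmetrised density. Then $\int h^3=\frac14\int_0^1(q_b')^{-2}$ is non-increasing in $b$, and so is $\int x^{-2}h$ when $c<1$.

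**Part 1.** Divide the positive axis into $T$ intervals of equal $h$-mass. By monotonicity, replacing each $\eta_k$ by its average over its interval costs $O(1/T)$ in mean square.

These averages converge to constants. Indeed, they are conditional expectations of the averages of $u_k^\top Sv_k/\sqrt{n_+}$. The latter converge because $(np)^{-1}\operatorname{tr}S^\top f[Y]$ converges for odd polynomials $f$, which are dense among the odd functions in $L^2(h)$. So the posterior mean is approximated by $f[Y]$ with $f$ deterministic. This proves Part 1.

For an odd polynomial $f$, with $f_k=f(x_k)$, the divergence of $Y\mapsto f[Y]$ is
$$\sum_kf'(x_k)+\sum_{k<l}\Big(\frac{f_k-f_l}{x_k-x_l}+\frac{f_k+f_l}{x_k+x_l}\Big)+(n_+-n_-)\sum_k\frac{f_k}{x_k}.$$
Stein's lemma therefore gives $(np)^{-1}\mathbb E\operatorname{tr}Z^\top f[Y]\to\int f\psi h$, where
$$\psi(x)=2c\,Hh(x)+\frac{1-c}x,\qquad Hh(x)=\mathrm{p.v.}\!\int\frac{h(x')}{x-x'}\,dx'.$$
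Estimating $\sqrt bS$ is equivalent to estimating $Z$, so $b\,m(b)=1-\int\psi^2h$. The cross term in $\int\psi^2h$ is a multiple of $(\int h/x)^2=0$. Also $\int h(Hh)^2=\frac{\pi^2}3\int h^3$ for $h\in L^3$ [21]. Thus
$$b\,m(b)=1-\frac{4\pi^2c^2}3\int h^3-(1-c)^2\int\frac h{x^2},\tag{B.1}$$
with the last term absent if $c=1$. This is non-decreasing in $b$.

**Part 2**, following [11]. Convergence of traces and the norm bound on $K$ give the assertion for some function $k$ with the stated bounds. The Schur complement formula for the diagonal of $(Y^\top Y/p-z)^{-1}$ gives
$$1+\alpha\int\frac{1+bk(\lambda)}{\lambda-z}\,d\mu_b(\lambda)=-\frac1{z\,g_b(z)}.$$
The law $\mu_b$ is absolutely continuous apart from an atom of mass $(1-1/\alpha)_+$ at zero. Stieltjes inversion, and the residue at zero, identify $k$ with (2.2).

**Part 3.** Let $s\sim\mathcal N(0,K)$ be a new column and $r=s+z/\sqrt\tau$. By Part 2, the error per coordinate of $\chi(M)r$ tends to
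$$m_b(\tau)+\int\Big(\chi-\frac{\tau k_b}{1+\tau k_b}\Big)^2\Big(k_b+\frac1\tau\Big)d\mu_b.\tag{B.2}$$
Taking $\tau=b$ and using exchangeability of the columns gives $m(b)\le m_b(b)$.

Conversely, a polynomial estimator from Part 1 estimates this column by $P(M+b\,rr^\top/p)\,r$ for a polynomial $P$. The forms $r^\top M^jr/p$ converge to constants, so this is asymptotically $\chi(M)r$ for a deterministic polynomial $\chi$. Hence $m(b)\ge m_b(b)$.

The law $\nu_b$ has mean $1$. It is not a point mass, because $\int\lambda k_b\,d\mu_b=1+b+b\alpha/\gamma>\int\lambda\,d\mu_b$. So $m_b(\tau)<1/(1+\tau)$. Moreover $\tau m_b(\tau)$ increases and $-m_b'\ge m_b^2$, so $m_b$ is admissible. For $m$, (A.1) and Cauchy–Schwarz show that $1/m-b$ is non-decreasing, already at finite size. Together with (B.1), this gives admissibility.

**Part 4.** Adding a row changes $I(S;Y)$ by at most $\frac p2\log(1+b)$. Hence $\int_0^bm$ is continuous in $\alpha$. Since $m$ is monotone and continuous in $b$, it is jointly continuous.

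Choose a polynomial $\chi$ for which (B.2), at $\tau=b$, is below $m(b)+\delta$. The error of a fixed polynomial filter is continuous in $(\alpha,b)$, so this inequality persists nearby. There $\chi$ is within $\sqrt{b\delta}$ of $bk_b/(1+bk_b)$ in $L^2(\mu_b)$. The moments of $\mu_b$ are continuous and $k_b$ is locally uniformly bounded, so $\nu_b$ is weakly continuous. ∎

Lemma A2, applied to $m$ and then to $m_{b^\star}$, proves existence and uniqueness in (2.3). It also shows that $V^\star$ is continuous in $(\alpha,\rho)$.

## Appendix C. The algorithm and its state evolution

### C.1 Graph expansions

Indices have four types: rows, latent coordinates, columns, and $p'$ extra columns. All four index sets have size of order $N$, with convergent ratios. Let $\Theta\in\mathbb R^{d\times p'}$ be standard Gaussian and $S'=C\Theta/\sqrt d$.

Pairs of indices carry independent variables $\zeta_{ij}$. For pairs involving a latent index, these are the entries of $C,F,\Theta$. For a row and a column, ordinary or extra, $\zeta_{ij}$ collects all noise, erasure and algorithmic randomness at that entry.

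A **shape** $A$ is a finite simple graph with typed vertices and two distinct terminals, in which every vertex lies on a simple path between the terminals. Each edge carries a centred function of $\zeta$ with all moments finite.

To define the entry $A_{ij}$, label the terminals $i,j$ and sum the product of the edge functions over all injective, type-preserving labellings of the other vertices. Then divide by $\prod_v\sqrt{N_v}$, where $v$ runs over the non-terminal, or interior, vertices and $N_v$ is the size of the type of $v$. Set $A_{ii}=0$.

A shape is **composite** if an interior vertex separates the terminals, and **prime** otherwise. A composite shape is a series composition $A^1\circ\dots\circ A^k$ of $k\ge2$ primes, and its interior is connected. The matrices $S$ and $S'$ are composite.

For sequences of random matrices, let $|||A|||^2$ be the upper limit of the expected average squared entry. Write $A\approx B$ if $|||A-B|||=0$, and $\langle A,B\rangle$ for the corresponding limiting inner product.

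**Lemma C1.**

1. *Entries of shapes have convergent joint moments, and entries at different unordered pairs of indices are asymptotically independent.*
2. *Entries of composite shapes at $(i,j)$ are asymptotically jointly centred Gaussian, and independent of $\zeta_{ij}$.*
3. *The parallel composition of composites $A^1,\dots,A^k$ is $\approx$ their entrywise Wick product. Adding an edge $f$ between the terminals multiplies it by $f(\zeta_{ij})$.*
4. *$\langle A,B\rangle$ is the sum, over isomorphisms preserving types and terminals, of the products of the edge covariances. In particular, primes are orthogonal to composites.*

*Proof.* Expand a product of entries. A term has non-zero mean only if each labelled edge occurs at least twice. So each label other than the fixed terminal labels occurs at least twice. By the normalisation, only perfect matchings of the interior vertices, avoiding the fixed labels, contribute in the limit.

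In such a matching, an edge at an interior vertex must be matched to an edge at its partner. Thus whole components of the interiors are paired isomorphically, across different factors. Every component touches both of its terminals, so paired components have the same terminal labels.

This is the diagram formula for Wick products of Gaussian variables, one variable for each component. Parts 1, 2 and 4 follow. Part 3 follows by expanding the square of the difference. ∎

**Lemma C2** (the argument of [15]). *For every shape, the expected singular value moments of $A/\sqrt N$ are bounded.*

*Proof.* Consider a term with non-zero mean in the trace of a product of $k\ge2$ shapes, with $I$ interior vertices in total. Every label occurs in at least two factors.

Take a factor other than the first or last. Its left terminal occurs in an earlier factor and its right terminal in a later one. Each edge on a path between them occurs earlier or later. Hence some vertex of the path occurs both earlier and later.

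Counting occurrences gives $I+2k\ge2\,\#\text{labels}+k-2$. The expected trace is therefore $O(N^{1+k/2})$. ∎

**Lemma C3.** *Let $A$ be a prime of size $N_1\times N_0$, and let $B=B^1\circ B'$ with $B^1$ prime. Then*
$$\frac{AB}{\sqrt{N_0}}\approx A\circ B+\sqrt{\frac{N_0}{N_1}}\,\langle A^\top,B^1\rangle\,B'.$$
*Here $B'=\sqrt{N_1}\,I$ if $B$ is prime, and the inner product is zero if the terminal types differ.*

*Proof.* Fix $i\ne j$ and let $k$ be the junction vertex. Group the terms of $\sum_kA_{ik}B_{kj}$ by the partial matching $\pi$ that records which other vertices of $A$ and $B$ share a label. On each doubled edge, split the product of the two functions into its mean and a centred part. Choosing the mean deletes the edge.

In a resulting graph, let $\mathcal I$ be the set of isolated non-terminal vertices, and $\partial$ the set of matched vertices outside $\mathcal I$. By the count in Lemma C1, its contribution is $O(N^{(|\mathcal I|-|\pi|)/2})$ in $L^2$. Every vertex of $\mathcal I$ is matched or equals $k$, and all its original neighbours lie in $\mathcal I\cup\partial\cup\{k\}$.

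Suppose $k\notin\mathcal I$. Then $|\mathcal I|-|\pi|=-|\partial|$, so only $\partial=\emptyset$ matters. A vertex of $\mathcal I$ has a path in $A$ to $i$ avoiding $k$, and this path would meet $\partial$. So $\pi$ is empty, and we obtain $A\circ B$.

Suppose $k\in\mathcal I$. Then $|\mathcal I|-|\pi|=1-|\partial|$, and every path from $k$ to $i$ in $A$, or to $j$ in $B$, meets $\partial$. So only $\partial=\{w\}$ matters. Since $A$ is prime, $w=i$, and $w$ is a cut vertex of $B$. All other vertices of $A$ then lie in $\mathcal I$, and $\pi$ maps $A^\top$ isomorphically onto the part of $B$ between $k$ and $w$. That part is prime, so it is $B^1$. Summing over isomorphisms and over the isolated labels gives the second term.

Finally, $(AB)_{ii}/N_0\to\langle A^\top,B\rangle$ in $L^2$ by Lemma C1(1). This limit vanishes unless $B$ is prime, so the diagonals agree up to $o(\sqrt N)$, which suffices. ∎

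Let $\mathcal P$ and $\mathcal S$ be the $|||\cdot|||$-closures of the spans of the prime and of the composite shapes, with given terminal types.

**Proposition C4.**

1. *If $\Omega\in\mathcal S$, then at a uniformly random entry $(S,\Omega,\zeta)$ converges in law, with second moments, to $(u,\omega,\zeta)$, where $(u,\omega)$ is centred Gaussian and independent of $\zeta$. Suppose $\varphi(u,\omega,\zeta)$ has linear growth, is uniformly Lipschitz in $\omega$, is continuous for almost every $(u,\zeta)$, and is orthogonal to $1,u,\omega$. Then $\varphi(S,\Omega,\zeta)\in\mathcal P$. The same holds for $S'$.*
2. *Let $R=S+W$ and $R'=S'+W'$ with $W,W'\in\mathcal P$. For odd Lipschitz $f$ and smooth compactly supported $\chi$,*
$$f[R]\in\mathbb RW+\mathcal S,\qquad \chi(RR^\top/p)R'\in\mathbb RW'+\mathcal S.$$
*Their norms, their inner products with the signal and the noise, and the limiting spectrum of $R$ are the same as if $W,W'$ were independent Gaussian matrices of the same norms.*

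*Proof.* (1) The convergence follows from Lemma C1(2) by approximation. Replace $\Omega$ by a nearby finite combination of composites, with limiting entry $\omega^\circ$. This changes $\varphi$ little in $L^2$. The original $\varphi$ is orthogonal to the constants and to the entire first Gaussian chaos, so the projection of the new one on these is small.

Approximate the remainder by a finite sum of terms $f(\zeta)\,{:}u^a(\omega^\circ)^{a'}{:}$, where either $f$ is centred, or $f$ is constant and $a+a'\ge2$. By Lemma C1(3), each such term is a combination of primes. The approximation error passes to the limit by convergence of moments.

(2) First let $W,W'$ be finite combinations. The five letters $C,F,\Theta,W,W'$ join five different pairs of types. By Lemma C3 and induction, any normalised product of letters and their transposes is $\approx$ a combination of the identity and of series compositions of letters. Errors remain negligible under multiplication, by Lemma C2 and Hölder's inequality for Schatten norms.

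The coefficients depend only on the dimension ratios and on $|||W|||$ and $|||W'|||$. The limiting trace is the coefficient of the identity, so all traces agree with the Gaussian case. The only single letter joining rows to columns is $W$, and the only one joining rows to extra columns is $W'$. This proves the claims for polynomials.

The limiting spectrum is compactly supported, so polynomial approximation extends the claims to $f$ and $\chi$. For general $W,W'$, use that $R\mapsto f[R]$ and $R\mapsto\sqrt p\,\chi(RR^\top/p)$ are Frobenius-Lipschitz, being blocks of Lipschitz functions of the symmetric dilation of $R$. In the product with $R'$, first replace $W'$, using boundedness of $\chi$. Then replace $W$, using Hölder's inequality. ∎

### C.2 The iteration

We treat two problems together.

- **Problem I.** The signal is $S$, the channel is $(\sigma,\Delta)$, and $\mathfrak m=m$.
- **Problem II.** The signal is the column $s$, the matrix $X$ is known, the channel is any regular one, and $\mathfrak m=m_{b^\star}$.

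In both, each coordinate is observed through the channel with probability $\rho$. We also observe the whole signal through a Gaussian channel $Y_t$ of signal-to-noise ratio $t\ge0$.

To analyse Problem II, we run the same algorithm separately on each column of $S'$, and write $S$ for $S'$ below. All constants in that algorithm are single-column averages, so they do not depend on $p'$. All steps are equivariant under permutations.

Call $b$ **reachable** if an algorithm outputs $R$ with $R-S\in\mathcal P$ and $|||R-S|||^2=1/b$. Call $V$ a **reachable variance** if an algorithm outputs $\Omega\in\mathcal S$ with $\langle S-\Omega,\Omega\rangle=0$ and $|||S-\Omega|||^2=V$. In that case the entries of $(S,\Omega)$ have limiting law (2.1) with $v=V$, independently of $\zeta$.

**Proposition C5.** *In both problems, every $b<b(\rho,t)$ is reachable. There are reachable variances arbitrarily close to $V(b(\rho,t))$, and estimators with error arbitrarily close to $\mathfrak m(b(\rho,t))$.*

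*Proof.* We treat Problem I first, and use the result in Problem II.

**Entrywise step.** Let $V$ be a reachable variance and $1/v=1/V+t$. In the limiting scalar model, let $\hat u$ be the posterior mean of $u$ given $\omega$ and the observations at that entry. Its error is $e=v(1-\rho J(v))<V$. Output
$$r=\omega+\frac{\hat u-\omega}{1-e/V}.$$
Direct calculation shows that $r-u$ is orthogonal to $1,u,\omega$ and has variance $1/\beta(V)$, where $\beta(V)=1/e-1/V$.

Log-concavity makes $\hat u$ Lipschitz in $\omega$ and in the Gaussian observation. It is also monotone, with linear growth, in $u+\sqrt\Delta\,\xi$. So Proposition C4(1) applies, and $\beta(V)$ is reachable.

**Spectral step.** Let $R=S+W$ reach $b$. In Problem I take $\hat S=f[R]$. In Problem II take $\hat S=\chi(b_0R_0R_0^\top/p)R$, where $R_0$ is computed from $X$ and reaches some $b_0<b^\star$.

By Proposition C4(2), $\hat S-aR\in\mathcal S$ for $a=b\langle\hat S,W\rangle$. Let $f$ or $\chi$ approach its optimum in the Gaussian model, and let $b_0\uparrow b^\star$. By Proposition B and (B.2), the error of $\hat S$ tends to $\mathfrak m(b)$, and $S-\hat S$ becomes orthogonal to $\hat S$ and $R$. Hence $a\to b\,\mathfrak m(b)<1$, and
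$$\Omega=\frac{\hat S-aR}{1-a}\quad\text{satisfies}\quad |||S-\Omega|||^2\to V(b)<1,\qquad\langle S-\Omega,\Omega\rangle\to0.$$
A rescaling by a factor tending to $1$ makes the orthogonality exact. So there are reachable variances arbitrarily close to $V(b)$.

**Conclusion.** The variance $1$ is reached by $\Omega=0$. Adding fresh Gaussian noise shows that the reachable $b$ form an interval $(0,b_\infty)$, possibly with its right endpoint, and $b_\infty>t$. The inequality $\beta(V(b))>b$ is equivalent to $G(b)<0$. If $b_\infty<b(\rho,t)$, the two steps and continuity would therefore give a reachable value above $b_\infty$. ∎

**Lemma C6.** *In Problem II, let the column $r=s+w$ reach $b$. Let $A$ be a random matrix with $\|A\|\le1$, independent of that column's teacher and noise. Then*
$$n^{-1}\mathbb E\,w^\top As\to0,\qquad n^{-1}\mathbb E\big(w^\top Aw-b^{-1}\operatorname{tr}A\big)\to0.$$

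*Proof.* Average over $p'$ exchangeable copies of the column. The two quantities are bounded by $n^{-1}$ times the expected nuclear norms of $S'W'^\top/p'$ and $W'W'^\top/p'-I/b$.

These bounds are continuous in $W'$ for $|||\cdot|||$, so we may take $W'$ to be a finite combination. Bound the nuclear norms by Frobenius norms, which have their Gaussian limits by the proof of Proposition C4(2). The result is $O(\sqrt{n/p'})$, and the ratio $p'/n$ is arbitrary. ∎

## Appendix D. The matching lower bound

In either problem, write the signal as $\mathsf s\in\mathbb R^L$. Let $\mathcal B$ be trivial in Problem I and equal to $X$ in Problem II. Let $\mathsf x^\rho$ denote the revealed channel outputs together with their positions, and $\mathsf x^\rho_{-1}$ the same without the first coordinate. Put
$$i_L(\rho,t)=I(\mathsf s_1;\mathsf x_1\mid\mathcal B,Y_t,\mathsf x^\rho_{-1}).$$
This function is uniformly bounded and non-increasing in $\rho$.

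**Proposition D.** *Suppose that*
$$\liminf L^{-1}\operatorname{mmse}(\mathsf s\mid\mathcal B,Y_t)\ge\mathfrak m(t)\quad\text{for all }t>0.\tag{D.1}$$

1. *Let $U$ be conditionally independent of the observations given $(\mathsf s,\mathcal B)$, with $I(\mathsf s;U\mid\mathcal B)=o(L)$. Then $\liminf L^{-1}\operatorname{mmse}(\mathsf s\mid\mathcal B,\mathsf x^1,U)\ge\mathfrak m(b(1,0))$.*
2. *For $0<\rho<1$, $i_L(\rho,0)\to\iota(v(\rho,0))$.*

*Proof.* Differentiating in the probability of revealing each coordinate, and using symmetry, gives
$$L^{-1}I(\mathsf s;\mathsf x^1\mid\mathcal B,Y_t)=\int_0^1i_L(\rho,t)\,d\rho.\tag{D.2}$$

Fix $\rho<1$. Combine the first entry of $\Omega$ from Proposition C5 linearly with that of $Y_t$. This gives $\omega_1$ such that $(\mathsf s_1,\omega_1)$ has limiting law (2.1), with $v$ arbitrarily close to $v(\rho,t)$. By independence from $\zeta$, the same limit holds conditionally on coordinate $1$ being erased.

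On that event, $\omega_1$ does not use $\mathsf x_1$. Writing $P$ for the channel, the variational formula for mutual information gives
$$i_L(\rho,t)\le\mathbb E\big[\mathrm{KL}\big(P(\cdot\mid\mathsf s_1)\,\|\,Q_v(\cdot\mid\omega_1)\big)\bigm|1\text{ erased}\big]\longrightarrow\iota(v).\tag{D.3}$$
The convergence holds because the integrand is almost everywhere continuous, with quadratic growth. For $\Delta=0$ it is minus the logarithm of the Gaussian mass of one of finitely many intervals. For $\Delta>0$ it is bounded by the divergence between the two underlying Gaussians, and their locally bounded likelihood ratio gives continuity. Hence $\limsup i_L(\rho,t)\le\iota(v(\rho,t))$.

By Helly's theorem, we may pass to a subsequence along which $i_L(\cdot,0)$ converges and
$$L^{-1}\operatorname{mmse}(\mathsf s\mid\mathcal B,Y_t,\mathsf x^1,U)\to e(t)\quad\text{for all }t\ge0.$$
Proposition C5 gives $e(t)\le\mathfrak m(b(1,t))$. Adding $U$ to $\mathsf x^1$ changes the information in (D.2) by $o(1)$. So (A.1), (D.1), Fatou's lemma and (A.2) give, for $t>0$,
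$$\liminf L^{-1}I(\mathsf s;\mathsf x^1\mid\mathcal B,Y_t)\ge\frac12\int_t^\infty(\mathfrak m-e)\ge\Psi(t).$$
By (D.2) and (D.3), the upper limit of the left side is at most $\Psi(t)$. Thus equality holds throughout, and $e(t)=\mathfrak m(b(1,t))$ for almost every $t$. Since $e(0)\ge e(t)$, Part 1 follows by letting $t\downarrow0$.

Next, $I(\mathsf s;\mathsf x^1\mid\mathcal B)\ge I(\mathsf s;\mathsf x^1\mid\mathcal B,Y_t)$. Letting $t\downarrow0$ gives $\int_0^1\lim i_L(\rho,0)\,d\rho\ge\int_0^1\iota(v(\rho,0))\,d\rho$. By (D.3) the integrands agree almost everywhere. The first is monotone and the second continuous, so they agree on $(0,1)$. ∎

In Problem I, (D.1) is Proposition B(1). We next prove it in Problem II.

## Appendix E. From the inputs to the labels

### E.1 Proof of Theorem 3

Put $e_k(\tau)=n^{-1}\operatorname{mmse}(s^0\mid\mathcal B,r^0,\dots,r^k)$, so that $\Lambda\ge e=e_0\ge e_1\ge\cdots$. Fix $k<j$, let $\mathcal B'=(\mathcal B,r^1,\dots,r^k)$, and define the denoiser $D(r)=\mathbb E[s^0\mid\mathcal B',r^0=r]$. It is odd in $r$.

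**The denoiser is nearly linear.** Take two new pairs $(s,r)$ and $(s',r')$. Their sum and difference, divided by $\sqrt2$, have the same joint law as the original pairs. Write $(s^+,r^+)$ for the normalised sum.

The conditional means of $s$, $s'$ and $s^+$ given $(\mathcal B',r,r')$ differ from $D(r)$, $D(r')$ and $D(r^+)$ respectively by $n(e_k-e_{k+1})$ in mean square. By linearity of conditional expectation,
$$\mathbb E\Big|D(r^+)-\frac{D(r)+D(r')}{\sqrt2}\Big|^2\le(1+\sqrt2)^2\,n(e_k-e_{k+1}).$$

Given $(K,\mathcal B')$, the vectors $r,r'$ are independent $\mathcal N(0,I+\tau K)$. Expand $D$ in Hermite components for this measure, and average the expression inside the norm over $r'$. Then $D(r')$ disappears, and the component of degree $l$ is multiplied by $2^{-l/2}-2^{-1/2}$. Only odd $l$ occur, and the square of this factor is at least $1/8$ for $l\ge3$.

By Stein's lemma, the component of degree one is $Ar$, where $A=\mathbb E[\nabla D(r)\mid K,\mathcal B']$. Hence
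$$\mathbb E|D(r)-Ar|^2\le47\,n(e_k-e_{k+1}).$$

**The linear map can be learnt from few samples.** The matrix $A$ depends on $K$, but $\hat A=j^{-1}\sum_{l=k+1}^{k+j}\nabla D(r^l)$ is observable. Given $(K,\mathcal B')$, it is an average of $j$ independent matrices of mean $A$.

By (A.1), $\mathbb E\|\nabla D\|_F^2\le-\tau n\,e_k'$. This is an inequality because raising $\tau$ also improves $r^1,\dots,r^k$. Therefore
$$\mathbb E|(\hat A-A)r^0|^2\le(1+\tau\Lambda)\,\tau n\,(-e_k')/j.$$

The estimator $\hat Ar^0$ is linear in $r^0$, with coefficients determined by $(\mathcal B,r^1,\dots,r^{2j})$. Its error per coordinate is therefore at least $\ell_{2j}$. For $\tau\le T$, the triangle inequality yields
$$\big(\sqrt{\ell_{2j}}-\sqrt e\big)_+^2\le94(e_k-e_{k+1})+2(1+T\Lambda)T(-e_k')/j.$$
Average over $k=0,\dots,j-1$ and integrate over $\tau$. ∎

### E.2 Proof of Theorem 2

Fix $\Lambda$ so that $\mathcal E=\{\|K\|\le\Lambda\}$ has probability tending to $1$. We prove (a) more generally for $\bar K=\mathbb E[K\mid X,U]$. Here $U$ is either trivial, or consists of $1_{\mathcal E}$ and a fixed number of vectors $r^l$ generated as in Theorem 3 from the covariance $K1_{\mathcal E}$. Such a $U$ carries $O(n)=o(np)$ information.

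Add a column $s$ to $S$, observed through the input channel. Apply Proposition D(1) to the enlarged matrix. By exchangeability of the columns, every estimator of $s$ based on these observations and $U$ has error per coordinate at least $m(b^\star)-o(1)$.

Now consider Problem II for this column, with $\rho=1$ and $t=0$. Its fixed point is $b^\star$, because $m_{b^\star}(b^\star)=m(b^\star)$. So for $b<b^\star$ we can compute a column $r=s+w$ reaching $b$. We can also compute from $X$ a matrix $R$ reaching $b$.

Let $0\preceq A\preceq I$ be a function of $(X,U,R)$, and put $\bar A=b\bar K(I+b\bar K)^{-1}$. By Lemma C6,
$$\begin{aligned}\tfrac1n\mathbb E|s-Ar|^2&=\tfrac1n\mathbb E\operatorname{tr}\big[(I-A)\bar K(I-A)+A^2/b\big]+o(1)\\&=\tfrac1n\mathbb E|s-\bar Ar|^2+\tfrac1n\mathbb E\operatorname{tr}\big[(A-\bar A)(\bar K+I/b)(A-\bar A)\big]+o(1)\\&\ge m(b^\star)+\tfrac1{bn}\mathbb E\|A-\bar A\|_F^2-o(1).\end{aligned}$$

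Take $\hat K=k(bRR^\top/p)$, where $0\le k\le\Lambda$ is smooth, compactly supported and close to $k_b$ in $L^2(\mu_b)$. Take $A=b\hat K(I+b\hat K)^{-1}$. By Proposition C4(2) and (B.2), the limit of the left side is close to $m(b)$. Taking $b$ close to $b^\star$ makes $\limsup n^{-1}\mathbb E\|A-\bar A\|_F^2$ arbitrarily small.

We have
$$\bar K-\hat K=b^{-1}(I+b\bar K)(\bar A-A)(I+b\hat K),$$
and $\|\bar K\|$ has bounded moments. So $\limsup n^{-1}\mathbb E\|\bar K-\hat K\|_F^2$ is also arbitrarily small. The limiting spectrum of $\hat K$ is close to $\nu_b$, hence to $\nu_{b^\star}$. This proves (a).

Now apply Theorem 3 to $K1_{\mathcal E}$ and $\mathcal B=(X,1_{\mathcal E})$. By what we have just proved, $\ell_{2j}(\tau)\to m_{b^\star}(\tau)$ for every fixed $j$ and $\tau$. Since $j$ is arbitrary,
$$\int_0^T\big(\sqrt{m_{b^\star}}-\sqrt e\big)_+^2\,d\tau\to0.$$
As $e$ is monotone and $m_{b^\star}$ is continuous, $\liminf e(\tau)\ge m_{b^\star}(\tau)$ for every $\tau$. Revealing $1_{\mathcal E}$ and discarding the error outside $\mathcal E$ only lowers the optimal error. So **(D.1) holds in Problem II**.

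For (b), take $\tau=1/\Delta_0$. By data processing, the expected divergence is at most that between the conditional law of $Y_\tau=\sqrt\tau s+z$ and $\mathcal N(0,I+\tau\bar K)$. The latter equals
$$\tfrac12\mathbb E\log\det(I+\tau\bar K)-I(s;Y_\tau\mid X)=\tfrac12\int_0^\tau\big[\mathbb E\operatorname{tr}\bar K(I+t\bar K)^{-1}-\operatorname{mmse}(s\mid X,Y_t)\big]dt.$$
This is $o(n)$ by (a) and (D.1). ∎

### E.3 Proof of Theorem 1

Apply Proposition D(2) to Problem II with the label channel. For $\rho<1$ it gives
$$\liminf I(s_1;y_1\mid\mathcal D)\ge\iota(V^\star).\tag{E.1}$$
For $\rho=1$, compare with a dataset of $(1+\delta)n$ samples, labelled with probability $1/(1+\delta/2)$. With high probability it contains at least $n-1$ labelled samples, so its conditional information is at most $I(s_1;y_1\mid\mathcal D)+o(1)$. Letting $\delta\downarrow0$ and using continuity of $V^\star$ gives (E.1) again.

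Run the algorithm of Proposition C5 with $t=0$, treating the test label as erased. If $\rho=1$, first discard a small random fraction of the labels. The output $\omega_1$ is such that $(s_1,\omega_1)$ has limiting law (2.1), with $v$ arbitrarily close to $V^\star$. The chain rule gives
$$\mathbb E\,\mathrm{KL}\big(P(\cdot\mid s_1)\,\|\,Q_v(\cdot\mid\omega_1)\big)=I(s_1;y_1\mid\mathcal D)+\mathbb E\,\mathrm{KL}\big(P_{y_1\mid\mathcal D}\,\|\,Q_v(\cdot\mid\omega_1)\big).$$
By (D.3) and (E.1), the last term has upper limit at most $\iota(v)-\iota(V^\star)$. By Pinsker's inequality, $Q_v(\cdot\mid\omega_1)$ therefore approximates the exact posterior of the test label arbitrarily well in expected total variation.

For sign labels, it follows that $\operatorname{sign}\omega_1$ is asymptotically optimal as $v\to V^\star$. The limiting correlation of $\omega_1$ with $s_1+\sqrt{\Delta_0}\,\xi_1$ is $\sqrt{(1-v)/(1+\Delta_0)}$, which gives (b).

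For the square loss, the mean of $Q_v(\cdot\mid\omega_1)$ has limiting error $\mathbb E\operatorname{Var}(x\mid\omega)$, by linear growth of $f^0$. Conversely, for every $H>0$ the optimal error is at least $\frac12\mathbb E\min\{(y'-y'')^2,H\}$, where $y',y''$ are independent posterior draws. Use the total variation approximation, and let $v\to V^\star$ and then $H\to\infty$. This proves (a), and the two predictors just described prove (c). ∎
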